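# Dense Spurious Maxima in Deterministic Policy Search for Constrained Regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether convexity of a control problem is enough for deterministic policy search to solve it. The deterministic policy gradient primal-dual (D-PGPD) method of Rozada, Ding, Marques and Ribeiro is analyzed under the assumption that every policy has a concave action-value function. Its model example is a regulator with linear dynamics and concave rewards. We show that, with small Gaussian noise, such regulators have spurious local maxima near every continuous policy that satisfies two mild conditions. These maxima are fixed points of the exact, unparametrized policy update, and open sets of initial policies, including smooth ones, are trapped near them forever. In the linear-quadratic case with step-size $\eta$ and noise level $\sigma$, the distance from an affine policy with nowhere vanishing gradient to the nearest fixed point is $\Theta(\eta+\sigma)$. In this case we also prove that a critical policy is optimal if and only if it is continuous. Finally, we replace the exact critic by a concave solution of an on-policy Bellman inequality. The resulting method converges from every initial policy, up to a step-size error and the error in approximating a single value function.

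## 1 Introduction

Regulators with linear dynamics, concave rewards and convex action sets are the basic tractable models of constrained control. They are convex programs in the sequence of controls, and their optimal value functions are concave. In the linear-quadratic (LQ) case, gradient ascent over linear feedback gains finds the global optimum (Fazel et al., 2018). Bounded actions, however, make the optimal feedback nonlinear, which leads to methods that search over all deterministic policies.

Rozada et al. (2024) propose such a method, D-PGPD, for constrained Markov decision processes (MDPs). Their analysis assumes that $Q^\pi(s,\cdot)$ is concave, up to a term absorbed by regularization, and they offer the constrained regulator as an example in which this holds. But convexity of the regulator gives concavity of the *optimal* action-value function. It says nothing about $Q^\pi$ for a nonlinear, suboptimal $\pi$. We therefore ask: *what are the fixed points of D-PGPD on a convex regulator?*

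When the noise is small, the optimum is one of a great many. Our contribution has four parts.

1. We construct local maxima, and open sets of trapped initial policies, near every continuous policy that keeps a compact set strictly invariant and nowhere takes a locally worst action (Theorem 1). This covers the zero policy of every stable regulator with an injective input matrix and with zero in the interior of the action set.
2. We show that, in the LQ case, the nearest fixed point to an affine policy with nowhere vanishing gradient lies at distance $\Theta(\eta+\sigma)$ (Theorem 2).
3. We show that, in the LQ case, the suboptimal critical policies are exactly the discontinuous ones (Theorem 3).
4. We give a variant of D-PGPD whose subproblems are convex and whose guarantee needs no assumption on $Q^\pi$ (Theorem 4).

**Related work.** The primal step of D-PGPD is the Euclidean policy mirror descent of Ju and Lan (2026), who prove global convergence under concavity and only stationarity without it. Montenegro et al. (2025) treat deterministic policies in constrained MDPs under gradient domination. Bhandari and Russo (2024) exclude suboptimal stationary points when the policy class is closed under improvement and the one-step objective has none. Our results show that the second condition fails for regulators over the full policy class.

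The closest earlier result is by Chen and Agazzi (2021). They give an LQ example with a local minimum in a parametric class of piecewise linear policies, and propose a homotopy in the discount factor. Our maxima involve no parametrization, survive Gaussian noise, and occur throughout the policy space of a general regulator. Han et al. (2023) study nearly linear regulators near the optimum. In continuous time, global guarantees use curvature of the Hamiltonian in the action (Zhou and Lu, 2023; Sethi and Šiška, 2025), which convex problems have for every policy. Zhu et al. (2026) obtain global convergence for entropy-regularized stochastic policies.

Several ideas below have precedents. Discontinuous policies that sustain themselves appear as equilibria of time-inconsistent savings problems (Krusell and Smith, 2003). Theorem 3 combines a chain-rule argument from tame geometry, of the kind used by Bolte and Pauwels (2021), with the sufficiency argument of Mangasarian (1966). Section 4 builds on Bellman inequalities (de Farias and Van Roy, 2003), concave critics (Amos et al., 2017), and the potential function of Rozada et al. (2024).

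## 2 Preliminaries

The state space is $S=\mathbb R^{d_s}$. The action set $A\subset\mathbb R^{d_a}$ is compact and convex with nonempty interior. The dynamics are
$$s_{k+1}=B_0s_k+B_1a_k+\sigma\omega_k,\qquad s_0\sim\rho,$$
where the $\omega_k$ are independent standard Gaussian vectors and $\sigma\in(0,1]$. A policy is a Borel map $\pi:S\to A$, and $\Pi$ is the set of policies. Let $\gamma\in(0,1)$ and $H:=1/(1-\gamma)$. For a function $f$ on $S\times A$, let $V_f(\pi):=\mathbb E_\pi\sum_k\gamma^kf(s_k,a_k)$. Given a reward $r$ and a utility $g$, the problem is
$$\max_{\pi\in\Pi}\;V_r(\pi)\quad\text{s.t.}\quad V_g(\pi)\ge0.\tag{1}$$
The following assumption holds throughout.

**Assumption 1 (Convex regulator).** *The spectral radius of $B_0$ is at most one, and $\rho$ has a density and a finite fourth moment. Each $f\in\{r,g\}$ is concave on $S\times A$ and satisfies*
$$|f(s,a)-f(s',a')|\le L(1+\|s\|+\|s'\|)\,\|(s,a)-(s',a')\|.$$

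In the *LQ case*, $r$ and $g$ are polynomials of degree at most two and $A$ is a polytope. This is the setting of the regulator example of Rozada et al. (2024), without its hard state bounds, which Gaussian noise cannot respect.

### 2.1 The D-PGPD Method

Fix $\tau\in(0,1]$ and $\Lambda:=[0,\lambda_{\max}]$. Let $V^\pi_\lambda$ and $Q^\pi_\lambda$ be the value and action-value functions of the regularized reward
$$r_\lambda(s,a):=r(s,a)+\lambda g(s,a)-\tfrac\tau2\|a\|^2,$$
and let $V^\star_\lambda$ be its optimal value function. We write $W(\rho):=\int W\,d\rho$. The regularized Lagrangian $L_\tau(\pi,\lambda):=V^\pi_\lambda(\rho)+\frac\tau2\lambda^2$ has a saddle point $(\pi^\star,\lambda^\star)$; see Lemma 1 in Appendix A. D-PGPD iterates
$$\pi_{t+1}(s)\in\operatorname*{argmax}_{a\in A}\;Q^{\pi_t}_{\lambda_t}(s,a)-\tfrac1{2\eta}\|a-\pi_t(s)\|^2,\tag{2a}$$
$$\lambda_{t+1}=\mathcal P_\Lambda\big(\lambda_t-\eta\,(V_g(\pi_t)+\tau\lambda_t)\big),\tag{2b}$$
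where $\mathcal P_\Lambda$ is the projection onto $\Lambda$. We count the action penalty once, inside $Q^\pi_\lambda$, so that $Q^\pi_\lambda-V^\pi_\lambda$ satisfies the performance difference identity. The maximization in (2a) is global, and any Borel choice of maximizer is allowed.

### 2.2 A Scalar Regulation Problem

The difficulty is visible in a very simple instance:
$$s_{k+1}=a_k+\sigma\omega_k,\quad A=[-1,1],\quad r=-a^2,\quad g=\tfrac{1-\gamma}4-a^2,\tag{3}$$
with $\rho$ supported in $(-\infty,0]$. The goal is to minimize the control energy subject to an energy budget of $1/4$. Doing nothing is optimal.

**Proposition 1 (Permanent infeasibility).** *For every $\gamma\in(0,1)$ there are a smooth non-increasing policy $\pi_0$ and a constant $\sigma_0>0$ with the following property. If $\sigma\le\sigma_0$, $\lambda_0\in\Lambda$ and $\eta(2+2\lambda_{\max}+\tau)\le\gamma/2$, then every iterate of (2) on Problem (3) has energy at least $1/2$.*

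The policy $\pi_0$ plays $1$ below a threshold near $1$ and plays $0$ above it. A smaller action would leave the next state below the threshold, where the policy pays for a large action again. The large action therefore justifies itself, whatever the multiplier does. The proof is in Appendix B.1.

## 3 Spurious Maxima

In this section $\lambda\in\Lambda$ is fixed, and we omit it from the value functions. The dual update returns in Corollary 1.

### 3.1 Density

Let $\bar\pi$ be a continuous policy near which we want to stop the method.

**Assumption 2 (Invariant region).** *The matrix $B_1$ is injective, and there is a nonempty compact set $X\subset S$ with $B_0s+B_1\bar\pi(s)\in\operatorname{int}X$ for all $s\in X$.*

If $B_0$ is stable, any sufficiently large Lyapunov ellipsoid serves as $X$ for all $\bar\pi$. Choose $\delta_0>0$ so that, on
$$N:=\{(s,a)\in X\times A:\ \|a-\bar\pi(s)\|\le\delta_0\},$$
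the point $B_0s+B_1a$ is at distance at least $\delta_0$ from $S\setminus X$. Let $\bar V:X\to\mathbb R$ be the noise-free value function of $\bar\pi$, and let $\bar Q(s,a):=r_\lambda(s,a)+\gamma\bar V(B_0s+B_1a)$ on $N$.

The function $\bar V$ is a uniform limit of continuous functions. It therefore has a concave, non-decreasing modulus of continuity $m$, which we take to satisfy $m(x)\ge x$. For $0<\delta\le\delta_0$, define
$$\vartheta(\delta):=\min_{s\in X}\ \max_{a\in A,\ \|a-\bar\pi(s)\|\le\delta}\big(\bar V(s)-\bar Q(s,a)\big).$$
This is the loss that a change of action of size $\delta$ can cause at every state. It is positive for all $\delta$ unless $\bar\pi(s)$ locally *minimizes* $\bar Q(s,\cdot)$ at some $s\in X$. If $\bar\pi$ is affine on $X$ with values in $\operatorname{int}A$, then $m$ can be taken linear and $\vartheta(\delta)\ge\tau\delta^2/2$ for small $\delta$ (Lemma 2).

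**Theorem 1 (Density of traps).** *Let Assumptions 1 and 2 hold. There are constants $c,C>0$, independent of $\delta,h,\sigma,\eta$, such that the following statements hold whenever*
$$0<\delta,h\le c,\qquad\vartheta(\delta)\ge C\,m(h),\qquad\sigma\le ch,\qquad\eta\le c\,h^2/m(h).$$

*(i) There is a fixed point $\pi^\circ$ of (2a) such that, on $X$,*
$$\|\pi^\circ(s)-\bar\pi(s)\|\le\delta+Ch\quad\text{and}\quad V^{\pi^\circ}(s)\le\bar V(s)+C\,m(h).\tag{4}$$
*It is a local maximum at all states simultaneously: $V^\pi\le V^{\pi^\circ}$ on $S$ whenever $\sup_S\|\pi-\pi^\circ\|\le h/4$.*

*(ii) There are a $C^\infty$ policy $\tilde\pi$ with $\sup_X\|\tilde\pi-\bar\pi\|\le\delta+Ch$ and a Borel set $F\subset X$ with $\rho(X\setminus F)\le h$ such that, if $\sup_X\|\pi_0-\tilde\pi\|\le h/32$, then every iterate $\pi_t$ of (2a) satisfies (4) on $F$.*

Playing a noise-free optimal action sequence loses only $O(\sigma)$ under noise. Hence, if $\bar\pi$ is suboptimal for the noise-free problem at some state of $X$, then $\pi^\circ$ is suboptimal there by essentially the same amount. In that case $Q^{\pi^\circ}(s,\cdot)$ cannot be concave for every $s$, since a fixed point with concave action values is greedy and thus optimal. So linear dynamics and concave rewards do not imply the concavity assumption of Rozada et al. (2024).

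The proof, in Appendix B.2, places small wells around a lattice in the controlled directions of the state. Every action is rounded so that the next state aims at the center of a well. Between the wells, the policy takes a slightly worse action. The exact critic then penalizes any action that misses a well. The worse actions cannot be corrected, because they aim at wells too.

The dual update does not remove these traps. Let $\bar V_r$ and $\bar V_g$ be the noise-free reward and utility values of $\bar\pi$, averaged over $\rho$.

**Corollary 1 (Primal-dual traps).** *Let Assumptions 1 and 2 hold, with $\rho(X)=1$ and $\vartheta>0$ on $(0,\delta_0]$. Suppose that either $\lambda=0$ and $\bar V_g>0$, or $\lambda=\lambda_{\max}$ and $\bar V_g<-\tau\lambda_{\max}$. For every $\epsilon>0$ and all sufficiently small $\sigma$ and $\eta$, there is a $C^\infty$ policy $\pi_0$ with $\sup_X\|\pi_0-\bar\pi\|\le\epsilon$ such that the iterates of (2) from $(\pi_0,\lambda)$ satisfy*
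$$\lambda_t=\lambda,\qquad|V_r(\pi_t)-\bar V_r|\le\epsilon,\qquad|V_g(\pi_t)-\bar V_g|\le\epsilon\qquad\text{for all }t.$$

Thus a small perturbation of a poor or infeasible policy can prevent all substantial progress. Reducing $\eta$ does not help. See Appendix B.3.

### 3.2 Distance to the Nearest Fixed Point

Consider the LQ case, with $\bar\pi$ affine on $X$. Let $G(s):=\nabla_a\bar Q(s,\bar\pi(s))$, and define
$$\Delta(\eta,\sigma):=\inf\Big\{\sup_X\|\pi-\bar\pi\|:\ \pi\text{ is a fixed point of (2a)}\Big\}.$$

**Theorem 2 (Sharp scale).** *Let Assumptions 1 and 2 hold in the LQ case, and let $\bar\pi$ be affine on $X$ with values in $\operatorname{int}A$. Suppose that $G$ is not identically zero on $X$. There are $c,C>0$ such that, for $\eta+\sigma\le c$,*
$$c(\eta+\sigma)\le\Delta(\eta,\sigma)\le C\sqrt{\eta+\sigma}.$$
*If $G$ has no zero in $X$, then $\Delta(\eta,\sigma)\le C(\eta+\sigma)$. Both upper bounds are achieved by local maxima.*

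The last condition holds, for instance, for the zero policy in the set-point problem $s_{k+1}=a_k+\sigma\omega_k$ with $r=-(s-1)^2$ and $\lambda=0$, where $G\equiv2\gamma$. A policy can thus have a gradient of order one at every state and still lie within $O(\eta+\sigma)$ of a local maximum. The proof is in Appendix B.4.

### 3.3 Which Critical Policies Are Optimal

In the LQ case $Q^\pi$ is real-analytic for every policy $\pi$. Call $\pi$ *critical* if
$$\langle\nabla_aQ^\pi(s,\pi(s)),\,a-\pi(s)\rangle\le0\quad\text{for all }(s,a)\in S\times A.$$
Every fixed point of (2a) is critical.

**Theorem 3 (Continuity characterizes optimality).** *Let Assumption 1 hold in the LQ case. For a critical policy $\pi$, the following are equivalent: (i) $V^\pi=V^\star$ on $S$; (ii) $\pi$ is continuous; (iii) $V^\pi$ is continuous.*

Theorem 3 explains why analyses restricted to linear policies see none of these maxima. They accumulate at continuous policies as $\sigma\to0$, yet none of them is continuous. It also shows that the critical action must jump between branches of *different* value, since a jump between equally good branches would leave $V^\pi$ continuous. The proof is in Appendix B.5.

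## 4 Concave Function Approximation

The traps arise because the exact critic records the dips that the current policy creates in its own value function. We now use a critic that fills in those dips.

Let $\mathcal W$ be a convex set of concave functions $W:S\to\mathbb R$ that satisfy
$$|W(s)-W(s')|\le L_{\mathcal W}(1+\|s\|+\|s'\|)\|s-s'\|.\tag{5}$$
We assume that $\mathcal W$ is closed under pointwise limits and under adding constants. Write
$$Q_{W,\lambda}(s,a):=r_\lambda(s,a)+\gamma\,\mathbb EW(B_0s+B_1a+\sigma\omega).$$
The method updates the critic and the multiplier together, and then updates the policy:
$$(W_t,\lambda_{t+1})\in\operatorname*{argmin}_{W\in\mathcal W,\ \lambda\in\Lambda}\Big\{W(\rho)+\tfrac\tau2\lambda^2+\tfrac1{2\eta}(\lambda-\lambda_t)^2:\ W(s)\ge Q_{W,\lambda}(s,\pi_t(s))\ \ \forall s\Big\},\tag{6a}$$
$$\pi_{t+1}(s)=\operatorname*{argmax}_{a\in A}\;Q_{W_t,\lambda_{t+1}}(s,a)-\tfrac1{2\eta}\|a-\pi_t(s)\|^2.\tag{6b}$$

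The inequalities in (6a) are linear in $(W,\lambda)$ and involve only the current policy's actions. The objective in (6b) is strongly concave. Every feasible $W$ dominates $V^{\pi_t}_\lambda$. So if the functions $V^{\pi_t}_\lambda$ belong to $\mathcal W$, the exact critic solves (6a), and (6) is D-PGPD with an implicit dual step taken first.

### 4.1 Non-Asymptotic Convergence

Only one function needs to be approximated.

**Assumption 3 (Approximation error).** *The following quantity is finite:*
$$\epsilon_{\rm approx}:=\inf\Big\{W(\rho)-V^\star_{\lambda^\star}(\rho):\ W\in\mathcal W,\ \ W\ge\max_{a\in A}Q_{W,\lambda^\star}(\cdot,a)\Big\}.$$

If some $W\in\mathcal W$ is uniformly within $\epsilon$ of $V^\star_{\lambda^\star}$, adding the constant $(1+\gamma)H\epsilon$ shows that $\epsilon_{\rm approx}\le2H\epsilon$. By Lemma 1, $\epsilon_{\rm approx}=0$ when $\mathcal W$ contains all concave functions satisfying (5) with $L_{\mathcal W}$ large enough.

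Let $d^\star$ be the normalized discounted state distribution of $\pi^\star$, and define
$$\Phi_t:=\tfrac H2\,\mathbb E_{d^\star}\|\pi_t(s)-\pi^\star(s)\|^2+\tfrac12(\lambda_t-\lambda^\star)^2.$$

**Theorem 4 (Global convergence).** *Let Assumptions 1 and 3 hold. For every $\eta>0$ and every $(\pi_0,\lambda_0)\in\Pi\times\Lambda$, the iterates (6) are well defined and*
$$\Phi_t\le(1+\eta\tau)^{-t}\,\Phi_0+\frac{C_0\,\eta+\epsilon_{\rm approx}}\tau,$$
*where $C_0$ depends on $L_{\mathcal W}$ and the problem data, but not on $\eta$, $\tau$ or $\sigma$.*

This bound has the form that Rozada et al. (2024) give for D-PGPD, but it assumes nothing about the value functions of the iterates. In particular, it applies to the initial policies of Theorem 1(ii).

If Problem (1) is strictly feasible, its convex formulation over control sequences has a Lagrange multiplier $\lambda^\circ$. Let $P^\star$ be the optimal value of (1).

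**Corollary 2 (Near-optimality).** *In the setting of Theorem 4, let (1) be strictly feasible and let $\lambda_{\max}\ge\lambda^\circ+1$. For $\epsilon\in(0,1/2]$, take $\tau=\epsilon$ and $\eta=\sigma^2\epsilon^3$, and suppose that $\epsilon_{\rm approx}\le\eta$. Then, for all $t\ge4\sigma^{-2}\epsilon^{-4}\log(1/(\sigma\epsilon))$,*
$$V_r(\pi_t)\ge P^\star-O(\epsilon)\quad\text{and}\quad V_g(\pi_t)\ge-O(\epsilon).$$

Both results are proved in Appendix B.6. At a fixed small noise level, the concave critic reaches any accuracy as the step-size decreases, provided the class $\mathcal W$ is rich enough. The exact critic can remain trapped for all small step-sizes.

## 5 Concluding Remarks

Convexity of a regulator does not give a benign landscape over deterministic feedback policies. With small noise, local maxima occur throughout the policy space, and in the LQ case discontinuity is exactly what separates the spurious ones from the optimum. Imposing concavity on the critic restores global convergence.

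Several questions remain open. Our maxima are local in the supremum norm, and the trapped smooth policies are steep. We do not know whether small steps from exactly the zero policy, or from a random policy, can reach them. Theorem 2 leaves a gap when $G$ vanishes somewhere in $X$. Finally, (6a) has one constraint per state, and we have not analyzed a sampled version.

## References

- B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.
- J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024. arXiv:1906.01786.
- J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming* 188, 2021.
- C. X. Chen and A. Agazzi. A homotopic approach to policy gradients for linear quadratic regulators with nonlinear controls. arXiv:2112.07612, 2021.
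- D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research* 51, 2003.
- M. Fazel, R. Ge, S. M. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- Y. Han, M. Razaviyayn and R. Xu. Policy gradient converges to the globally optimal policy for nearly linear-quadratic regulators. arXiv:2303.08431, 2023.
- O. Hernández-Lerma and J. B. Lasserre. *Further Topics on Discrete-Time Markov Control Processes*. Springer, 1999.
- C. Ju and G. Lan. Policy optimization over general state and action spaces. *SIAM Journal on Optimization* 36, 2026. arXiv:2211.16715.
- P. Krusell and A. A. Smith. Consumption–savings decisions with quasi-geometric discounting. *Econometrica* 71, 2003.
- O. L. Mangasarian. Sufficient conditions for the optimal control of nonlinear systems. *SIAM Journal on Control* 4, 1966.
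- A. Montenegro, L. Cesani, M. Mussi, M. Papini and A. M. Metelli. Learning deterministic policies with policy gradients in constrained Markov decision processes. arXiv:2506.05953, 2025.
- S. Rozada, D. Ding, A. G. Marques and A. Ribeiro. Deterministic policy gradient primal-dual methods for continuous-space constrained MDPs. arXiv:2408.10015, 2024.
- D. Sethi and D. Šiška. Mirror descent for constrained stochastic control problems. arXiv:2506.02564, 2025.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal* 84, 1996.
- M. Zhou and J. Lu. A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816, 2023.
- Z. Zhu, R. Gao and S. Li. Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078, 2026.

## A Supporting Lemmas

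Below, $C$ denotes a constant that may change from line to line. It never depends on $\pi$, $t$, $\sigma$, $\eta$, $h$ or $\delta$. For a pair $(s,a)$ we write $y:=B_0s+B_1a$ and $s':=y+\sigma\omega$.

**Lemma 1 (Standard facts).** *Let Assumption 1 hold, and let $W$ be a Borel function of at most quadratic growth.*

*(a) All value and action-value functions of $r$, $g$ and $r_\lambda$ are bounded in absolute value by $C(1+\|s\|^2)$.*

*(b) The map $y\mapsto\mathbb EW(y+\sigma\omega)$ is real-analytic, with gradient $\sigma^{-1}\mathbb E[W(y+\sigma\omega)\,\omega]$.*

*(c) For every policy $\pi$,*
$$V^\pi_\lambda(s_0)-W(s_0)=\mathbb E_\pi\textstyle\sum_k\gamma^k\big[Q_{W,\lambda}(s_k,a_k)-W(s_k)\big].$$
*In particular, the update (2a) gives $V^{\pi_{t+1}}_{\lambda_t}\ge V^{\pi_t}_{\lambda_t}$ on $S$.*

*(d) If the actions are restricted to measurably varying nonempty compact sets $A(s)\subset A$, some admissible policy is optimal at all states and is greedy within $A(s)$ for its own action-value function.*

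*(e) The function $V^\star_\lambda$ is concave and satisfies a bound of the form (5).*

*(f) The Lagrangian $L_\tau$ has a saddle point $(\pi^\star,\lambda^\star)$ with $V^{\pi^\star}_{\lambda^\star}=V^\star_{\lambda^\star}$. It remains a saddle point when $\Pi$ is enlarged to all adapted control sequences.*

*Proof.* The actions are bounded and $\|B_0^k\|$ grows at most polynomially, which gives (a). Part (b) holds for any Gaussian convolution of a polynomially bounded function. The identity in (c) is a telescoping sum. For the inequality, take $W=V^{\pi_t}_{\lambda_t}$ and note that $\pi_t(s)$ is a candidate in (2a).

For (d), fix $\beta\in(1,1/\gamma)$. For a suitable norm $\|\cdot\|_*$ and a small $\alpha>0$, the weight $w(s)=1+\alpha\|s\|_*^2$ satisfies $\mathbb Ew(s')\le\beta w(s)$ for all $(s,a)$. The Bellman operator is then a contraction in the $w$-weighted supremum norm. Continuity in the action, from (b), gives Borel maximizers (Hernández-Lerma and Lasserre, 1999, Chapter 8).

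For (e), the states are affine in the initial state and the noise-adapted control sequence. The expected return is therefore jointly concave in these two arguments. It also satisfies (5) in the initial state, uniformly in the controls. Both properties pass to the supremum over controls.

For (f), let $\mathcal U$ be the set of adapted $A$-valued control sequences, with $\|u\|^2=\mathbb E\sum_k\gamma^k\|u_k\|^2$. This set is convex and weakly compact. The Lagrangian is continuous and strongly concave in $u$, and convex in $\lambda$. The minimax theorem gives a saddle point $(u^\star,\lambda^\star)$. The maximizer $u^\star$ is unique, so it is generated by the optimal policy for $r_{\lambda^\star}$ from (d). ∎

**Lemma 2 (Affine policies).** *Let Assumptions 1 and 2 hold, and let $\bar\pi$ be affine on $X$ with values in $\operatorname{int}A$. Then $\bar V$ is Lipschitz on $X$, and $\vartheta(\delta)\ge\tau\delta^2/2$ for small $\delta$. In the LQ case, $\bar V$ extends to a polynomial of degree at most two, and for small $\delta$,*
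$$\vartheta(\delta)\ge\delta\min_X\|G\|+\tau\delta^2/2.$$

*Proof.* The closed-loop map $\varphi$ is affine on $X$ and maps $X$ into itself. Since $X$ is bounded with nonempty interior, the linear part of $\varphi$ is power-bounded. In the series $\bar V(s)=\sum_k\gamma^kr_\lambda(\varphi^ks,\bar\pi(\varphi^ks))$, the functions multiplying $\gamma^k$ are therefore uniformly Lipschitz on $X$. They are concave on convex subsets of $X$, and in the LQ case they are quadratics with bounded coefficients.

It follows that $\bar Q(s,\cdot)$ is $\tau$-strongly concave near $\bar\pi(s)$. For a supergradient $G(s)$ at that point,
$$\bar Q(s,\bar\pi(s)+x)\le\bar V(s)+\langle G(s),x\rangle-\tfrac\tau2\|x\|^2.$$
Take $x$ of length $\delta$ opposite to $G(s)$, or in any direction if $G(s)=0$. ∎

## B Proofs

### B.1 Proof of Proposition 1

Let $E^\pi(s)$ be the expected discounted energy from $s$, and let $q^\pi(a):=a^2+\gamma\,\mathbb EE^\pi(a+\sigma\omega)$. Up to a constant, $r_{\lambda_t}=-\mu_ta^2/2$ with $\mu_t=2+2\lambda_t+\tau$. Hence (2a) minimizes
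$$q^{\pi_t}(a)+\frac{(a-\pi_t(s))^2}{\eta\mu_t},\qquad\text{where }\eta\mu_t\le\gamma/2.\tag{7}$$
By Lemma 1(c), $E^{\pi_t}\le E^{\pi_0}$ for all $t$, whatever the multipliers are.

Let $\Gamma:=1/(1-\gamma^2)$ and $\theta:=1/(1+\gamma/2)$. Since $\theta>(1-\gamma)\Gamma$, we can choose $\ell\in(0,1)$ with
$$\ell^2(\theta+\gamma\Gamma)>\Gamma.$$
As $\theta\le\Gamma$, this forces $\ell^2>1/(1+\gamma)>1/2$. Put $\zeta:=(1-\ell)/3$ and $Z:=(-\infty,\ell+\zeta]$. Let $\pi_0$ be smooth and non-increasing, equal to $1$ on $Z$ and to $0$ on $[1-\zeta,\infty)$.

Consider the truncated model in which each disturbance with $\sigma|\omega_k|>\zeta$ is replaced by zero. Under any policy, the two models agree up to time $k$ except with probability $k\Pr(\sigma|\omega|>\zeta)$. Their values of $E^\pi$ and $q^\pi$ therefore differ by at most $\nu:=H^2\Pr(\sigma|\omega|>\zeta)$.

In the truncated model started in $Z$, the policy $\pi_0$ plays $1,0,1,0,\dots$. So $E^{\pi_0}\le\Gamma+\nu$ on $Z$. If a policy satisfies $\pi\ge\ell$ on $Z$, then in the truncated model every action below $\ell$ is followed by an action of at least $\ell$. For such a policy,
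$$E^\pi\ge\ell^2\Gamma-\nu\ \text{ on }Z,\qquad q^\pi(a)\ge a^2+\gamma\ell^2\Gamma-\nu\ \text{ for }a<\ell.\tag{8}$$

Suppose that $\pi_t\ge\ell$ on $Z$, and let $s\in Z$. At any $a<\ell$, the objective (7) is at least
$$a^2+\tfrac2\gamma(\ell-a)^2+\gamma\ell^2\Gamma-\nu\ \ge\ \ell^2(\theta+\gamma\Gamma)-\nu.$$
At $a=\pi_t(s)$ it equals $E^{\pi_t}(s)\le\Gamma+\nu$, which is strictly smaller when $\sigma$ is small. Thus $\pi_{t+1}\ge\ell$ on $Z$. By induction and (8), $E^{\pi_t}(\rho)\ge\ell^2\Gamma-\nu\ge1/2$ for all $t$, once $\sigma$ is small enough. ∎

### B.2 Proof of Theorem 1

We repeatedly use the inequality $m(kx)\le(1+k)m(x)$ and the bound $|\bar Q(s,a)-\bar Q(s,a')|\le Cm(\|a-a'\|)$ on $N$. The constant $c$ is chosen last.

**Step 1: construction.** Let $P$ be a left inverse of $B_1$, so that $Ps'=PB_0s+a+\sigma P\omega$. Define the *wall*
$$\Omega:=\{s\in S:\ \operatorname{dist}(Ps,\,h\mathbb Z^{d_a})\ge h/8\}.$$
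Let $D\in(0,\vartheta(\delta)]$ be a depth, to be fixed in Step 2. By the intermediate value theorem and measurable selection, there is a Borel map $b:X\to A$ with
$$\|b(s)-\bar\pi(s)\|\le\delta,\qquad\bar Q(s,b(s))=\bar V(s)-D\,\mathbf 1_\Omega(s).$$

Shrinking a fixed ball of $A$ toward $b(s)$ gives a ball of radius $\sqrt{d_a}\,h$ inside $A$, all of whose points are within $Ch$ of $b(s)$. Such a ball meets every translate of $h\mathbb Z^{d_a}$. By enumerating the lattice, we obtain a Borel map $\hat\pi:X\to A$ with
$$\|\hat\pi(s)-b(s)\|\le Ch,\qquad PB_0s+\hat\pi(s)\in h\mathbb Z^{d_a}.$$
Set $\hat\pi=\bar\pi$ outside $X$. For small $c$ and $s\in X$, every action within $h/2$ of $\hat\pi(s)$ is within $\delta_0/2$ of $\bar\pi(s)$.

**Step 2: the basic estimate.** Let $F\subset X$ be any Borel set such that
$$\Pr(y+\sigma\omega\in X\setminus F)\le h\quad\text{for all }y\in S.\tag{9}$$
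For a policy $\pi$, let $e^\pi:=V^\pi-\bar V$ on $F$ and $e^\pi:=0$ elsewhere. This function is bounded. We claim that
$$\big|Q^\pi(s,a)-\bar Q(s,a)-\gamma\,\mathbb Ee^\pi(s')\big|\le Cm(h)\quad\text{on }N.\tag{10}$$
Indeed, $Q^\pi(s,a)-\bar Q(s,a)=\gamma\,\mathbb E[V^\pi(s')-\bar V(y)]$, and there are three cases.

- If $s'\in F$, the integrand differs from $e^\pi(s')$ by at most $m(\sigma\|\omega\|)\le(1+\|\omega\|)m(h)$.
- The event $s'\in X\setminus F$ contributes at most $Ch$, by (9).
- If $s'\notin X$, then $\sigma\|\omega\|\ge\delta_0$. By Lemma 1(a), this event contributes at most $C\,\mathbb E[(1+\|\omega\|^2)\mathbf 1\{\sigma\|\omega\|\ge\delta_0\}]\le C\sigma^2$.

This proves (10). Consequently there is a constant $K$, independent of $D$ and $F$, such that with $\kappa:=Km(h)$,
$$\big|Q^\pi(s,a)-\bar V(s)+D\mathbf 1_\Omega(s)-\gamma\,\mathbb Ee^\pi(s')\big|\le\kappa\tag{11}$$
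for all $s\in X$ and $a\in A$ with $\|a-\hat\pi(s)\|\le h/2$.

We now fix $D:=8H\kappa/\gamma$. The hypothesis $\vartheta(\delta)\ge Cm(h)$ permits this choice. Since $\sigma\le ch$ and $h\le c$, for small $c$ we also have, on $N$,
$$\Pr(\|\sigma P\omega\|\ge h/16)+\Pr(s'\notin F)\le p:=\frac\gamma{4H}\le\frac14.\tag{12}$$

**Step 3: the barrier.** Call $\pi$ *caged* if $\|\pi-\hat\pi\|\le h/2$ on $F$. Let $\pi$ be caged. Apply (11) with $a=\pi(s)$ for $s\in F$. Taking the supremum gives $\sup e^\pi\le H\kappa$, and taking the infimum gives a lower bound. Substituting the upper bound back into (11), we obtain
$$-H(D+\kappa)\le e^\pi\le H\kappa-D\,\mathbf 1_{\Omega\cap F}.\tag{13}$$
In particular, every caged policy satisfies (4) on $F$.

Suppose that $s\in F$ and $h/4\le\|a-\hat\pi(s)\|\le h/2$. Then $PB_0s+a$ is at distance at least $h/4$ from every lattice point. By (12), $s'\in\Omega\cap F$ with probability at least $3/4$. Using (11), (13) and $H\kappa=\gamma D/8$, we get
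$$Q^\pi(s,a)\le\bar V(s)-D\mathbf 1_\Omega(s)+H\kappa-\tfrac34\gamma D=\bar V(s)-D\mathbf 1_\Omega(s)-\tfrac58\gamma D.\tag{14}$$

**Step 4: centered policies lie above the barrier.** Call $\pi$ *centered* if $\|\pi-\hat\pi\|\le h/16$ on $F$. Under such a policy, (12) gives $\Pr(s'\in\Omega)\le p$ from every $s\in F$. Let $u:=e^\pi+D\mathbf 1_{\Omega\cap F}$, which vanishes outside $F$. By (11),
$$u(s)\ge-\kappa-pD+\gamma\,\mathbb Eu(s')\quad\text{on }F.$$
Hence $u\ge-H(\kappa+pD)=-\frac38\gamma D$. That is,
$$V^\pi(s)\ge\bar V(s)-D\mathbf 1_\Omega(s)-\tfrac38\gamma D\quad\text{on }F.\tag{15}$$

**Step 5: the steps are short.** Let $\pi$ be caged and $s\in F$. Let $a$ be a maximizer in (2a) with $\pi_t=\pi$, and put $x:=\|a-\pi(s)\|$. We show that $x\le h/4$. Comparing $a$ with $\pi(s)$ gives
$$\frac{x^2}{2\eta}\le Q^\pi(s,a)-Q^\pi(s,\pi(s)).$$
The right side is bounded by Lemma 1(a), and $\eta\le c^2$. So $x\le\delta_0/2$ for small $c$, and $(s,a)\in N$. Then (10) and (13) give
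$$\frac{x^2}{2\eta}\le C\big(m(x)+m(h)\big).$$
If $x>h/4$, concavity of $m$ bounds both $m(x)$ and $m(h)$ by $(4x/h)\,m(h)$. It follows that $x\le16C\eta\,m(h)/h\le16Cch$. This is a contradiction for small $c$.

**Step 6: proof of (i).** Take $F=X$. Restrict the actions to $A(s):=\{a\in A:\|a-\hat\pi(s)\|\le h/2\}$ for $s\in X$, and let $A(s):=A$ elsewhere. Let $\pi^\circ$ be the optimal policy given by Lemma 1(d). It is caged, so it satisfies (4).

The policy $\hat\pi$ is centered and $V^{\pi^\circ}\ge V^{\hat\pi}$, so $\pi^\circ$ satisfies (15). Comparing with (14) at $a=\pi^\circ(s)$ shows that $\|\pi^\circ-\hat\pi\|<h/4$ on $X$. Every policy within $h/4$ of $\pi^\circ$ is therefore admissible in the restricted problem. This proves local maximality.

By Step 5, every maximizer in (2a) at $\pi^\circ$ lies in $A(s)$. On that set, $\pi^\circ(s)$ maximizes $Q^{\pi^\circ}(s,\cdot)$. Hence $\pi^\circ(s)$ is the unique maximizer in (2a), and $\pi^\circ$ is a fixed point.

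**Step 7: proof of (ii).** Let $\tilde\pi$ be the convolution of $\hat\pi$ with a smooth, compactly supported probability kernel. It is $C^\infty$ and takes values in $A$. As the kernel shrinks, $\tilde\pi\to\hat\pi$ almost everywhere. For a sufficiently narrow kernel, the set
$$F:=\{s\in X:\ \|\tilde\pi(s)-\hat\pi(s)\|\le h/32\}$$
therefore satisfies (9) and $\rho(X\setminus F)\le h$. By continuity of $\bar\pi$, we also have $\sup_X\|\tilde\pi-\bar\pi\|\le\delta+Ch$.

Any $\pi_0$ within $h/32$ of $\tilde\pi$ on $X$ is centered. We show by induction that $\|\pi_t-\hat\pi\|<h/4$ on $F$. Suppose this holds at time $t$, and let $s\in F$. By Step 5, $\|\pi_{t+1}(s)-\hat\pi(s)\|\le h/2$. By (2a) and Lemma 1(c),
$$Q^{\pi_t}(s,\pi_{t+1}(s))\ge V^{\pi_t}(s)\ge V^{\pi_0}(s).$$
By (15), the last quantity exceeds the bound (14). Hence $\|\pi_{t+1}(s)-\hat\pi(s)\|<h/4$. All iterates are thus caged and satisfy (4) on $F$. ∎

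### B.3 Proof of Corollary 1

Choose $\delta$ small, and then $h$ small enough for Theorem 1. Let $\pi_0=\tilde\pi$, and first consider the iterates of (2a) with the multiplier frozen at $\lambda$.

The derivation of (10) applies equally to $f=r$ and $f=g$, with a modulus $m_f$ for the corresponding noise-free value function. Since $\|\pi_t-\bar\pi\|\le\delta+Ch$ on $F$, the corresponding error $e_f^{\pi_t}$ satisfies
$$\sup|e^{\pi_t}_f|\le Cm_f(\delta+h)+\gamma\sup|e^{\pi_t}_f|.$$
Together with $\rho(X\setminus F)\le h$, this gives $|V_f(\pi_t)-\bar V_f|\le Cm_f(\delta+h)$ for all $t$.

For small $\delta$ and $h$, this bound is at most $\epsilon$. It also keeps $V_g(\pi_t)+\tau\lambda$ positive in the case $\lambda=0$ and negative in the case $\lambda=\lambda_{\max}$. So (2b) never moves the multiplier, and the frozen iterates are the iterates of (2). ∎

### B.4 Proof of Theorem 2

*Upper bounds.* By Lemma 2 we may take $m$ linear. Let $h$ be a large constant multiple of $\eta+\sigma$. The conditions on $\sigma$ and $\eta$ in Theorem 1 then hold. By Lemma 2, the condition on $\vartheta$ holds with $\delta=C\sqrt h$, and with $\delta=Ch$ if $G$ has no zero in $X$. Now apply Theorem 1(i).

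*Lower bound.* Let $\pi$ be a fixed point, and let $\delta:=\sup_X\|\pi-\bar\pi\|$. We may assume that $\delta$ is below a small constant. Extend $\bar V$ and $\bar Q$ as polynomials, and put $e:=V^\pi-\bar V$ on all of $S$. There is a constant $c_V$ with $\mathbb E\bar V(y+\sigma\omega)=\bar V(y)+c_V\sigma^2$, so
$$Q^\pi(s,a)=\bar Q(s,a)+\gamma c_V\sigma^2+\gamma\,\mathbb Ee(s').\tag{16}$$
As in (10), for $(s,a)\in N$ the event $s'\notin X$ contributes $O(\sigma^2)$. Taking $a=\pi(s)$ in (16) gives $\sup_X|e|\le C(\delta+\sigma^2)+\gamma\sup_X|e|$. Hence
$$\mathbb E\big[|e(s')|\,(1+\|\omega\|)\big]\le C(\delta+\sigma^2)\quad\text{on }N.\tag{17}$$

Fix $s_0\in X$ with $G(s_0)\ne0$, and let $v:=\nabla_a\bar Q(s_0,\pi(s_0))$. For small $\delta$, we have $\|v\|\ge\|G(s_0)\|/2$ and $\pi(s_0)\in\operatorname{int}A$. Since $\pi$ is a fixed point, $\nabla_aQ^\pi(s_0,\pi(s_0))=0$. Differentiating (16), and using Lemma 1(b) and (17), gives
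$$\sigma\|v\|\le C(\delta+\sigma^2).$$
Next, the action $\pi(s_0)+\eta v$ is admissible for small $\eta$, and it does no better than $\pi(s_0)$ in (2a). By (16) and (17),
$$\tfrac\eta2\|v\|^2-C\eta^2\le C(\delta+\sigma^2).$$
Adding the two bounds gives $\eta+\sigma\le C(\delta+\sigma^2+\eta^2)$. For small $\eta+\sigma$, this yields $\delta\ge c(\eta+\sigma)$. ∎

### B.5 Proof of Theorem 3

If $V^\pi=V^\star$, then $\pi(s)$ maximizes a jointly continuous function that is strongly concave in the action, by Lemma 1(e). So (i) implies (ii). Since $V^\pi(s)=Q^\pi(s,\pi(s))$ and $Q^\pi$ is continuous, (ii) implies (iii). Now assume (iii), and define
$$\psi(s):=\nabla_sQ^\pi(s,a)\big|_{a=\pi(s)}.$$

**Step 1: $\psi$ is the gradient of $V^\pi$ along segments.** We claim that, for all $s,z\in S$,
$$V^\pi(s+z)-V^\pi(s)=\int_0^1\langle\psi(s+uz),z\rangle\,du.\tag{18}$$
We use the following facts about the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries and Miller, 1996).

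- Polytopes are definable, as are restrictions of globally analytic functions to compact boxes. Definability is preserved by first-order formulas.
- An infinite definable subset of $\mathbb R$ contains an interval.
- A definable family of nonempty sets indexed by an interval has a definable selection, which is $C^1$ on some open subinterval.
- For a definable subset of $[0,1]\times\mathbb R$ with finite fibers, one can remove finitely many points of $[0,1]$ so that, over each remaining interval, the set is a finite union of disjoint $C^1$ graphs.

Let $q(u,a):=Q^\pi(s+uz,a)$, which is analytic by Lemma 1(b). Consider the definable sets
$$Z:=\{(u,a)\in[0,1]\times A:\ \langle\nabla_aq(u,a),a'-a\rangle\le0\ \ \forall a'\in A\},$$
$$Y:=\{(u,q(u,a)):\ (u,a)\in Z\}.$$
Let $x\mapsto(u(x),a(x))$ be a $C^1$ curve in $Z$, defined on an open interval. For each $x$, the function $x'\mapsto\langle\nabla_aq(u(x),a(x)),a(x')\rangle$ is maximized at $x'=x$, so its derivative vanishes there. Therefore
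$$\tfrac d{dx}\,q(u(x),a(x))=\partial_uq(u(x),a(x))\,u'(x).\tag{19}$$

Every fiber of $Y$ is finite. Otherwise some fiber would contain an interval. Definable selection would then give a $C^1$ curve in $Z$ with $u$ constant and $q(u,a(x))=x$, which contradicts (19).

Since $\pi$ is critical, the graph of $v(u):=V^\pi(s+uz)$ lies in $Y$. Since $v$ is continuous, it follows a single $C^1$ graph over each of the finitely many intervals. Thus $v$ is definable and piecewise $C^1$.

Consider the set of $u$ at which $v'(u)$ exists and some $a$ satisfies
$$(u,a)\in Z,\qquad q(u,a)=v(u),\qquad\partial_uq(u,a)\ne v'(u).$$
This set is definable. By definable selection and (19), it contains no interval, so it is finite. Taking $a=\pi(s+uz)$, we conclude that $v'(u)=\langle\psi(s+uz),z\rangle$ for all but finitely many $u$. This derivative is bounded, and (18) follows.

**Step 2: the adjoint equation.** Let $U(y):=\mathbb EV^\pi(y+\sigma\omega)$, so that $Q^\pi(s,a)=r_\lambda(s,a)+\gamma U(B_0s+B_1a)$. By Lemma 1(a,b), $\psi$ has at most quadratic growth, and $y\mapsto\mathbb E\psi(y+\sigma\omega)$ is continuous. Averaging (18) over $s=y+\sigma\omega$ gives
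$$\nabla U(y)=\mathbb E\,\psi(y+\sigma\omega).\tag{20}$$

**Step 3: sufficiency.** Run $\pi$ and any other policy from the same initial state with the same disturbances. Denote the two trajectories by $(s_k,a_k)$ and $(\tilde s_k,\tilde a_k)$. Let $z_k:=\tilde s_k-s_k$ and $y_k:=B_0s_k+B_1a_k$. Then $z_{k+1}=B_0z_k+B_1(\tilde a_k-a_k)$ does not depend on $\omega_k$. By concavity of $r_\lambda$,
$$
\begin{aligned}
r_\lambda(\tilde s_k,\tilde a_k)-r_\lambda(s_k,a_k)&\le\langle\nabla_sr_\lambda(s_k,a_k),z_k\rangle+\langle\nabla_ar_\lambda(s_k,a_k),\tilde a_k-a_k\rangle\\
&=\langle\psi(s_k),z_k\rangle+\langle\nabla_aQ^\pi(s_k,a_k),\tilde a_k-a_k\rangle-\gamma\langle\nabla U(y_k),z_{k+1}\rangle.
\end{aligned}
$$
The middle term is nonpositive because $\pi$ is critical. By (20), the last term has expectation $-\gamma\,\mathbb E\langle\psi(s_{k+1}),z_{k+1}\rangle$. Take expectations, multiply by $\gamma^k$ and sum. The remaining terms telescope to zero, because $z_0=0$ and all moments grow at most polynomially in $k$. So no policy does better than $\pi$ from any state, which is (i). ∎

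### B.6 Proofs of Theorem 4 and Corollary 2

*The iterates are well defined.* If $W$ is admissible in the definition of $\epsilon_{\rm approx}$, then $(W,\lambda^\star)$ is feasible in (6a) for every $\pi_t$. By Lemma 1(c), every feasible pair satisfies $W\ge V^{\pi_t}_\lambda$. Along a minimizing sequence, $W(\rho)$ is therefore bounded, and by (5) so is $W(0)$. The Arzelà–Ascoli theorem and dominated convergence give a minimizer.

*The dual step.* The feasible set of (6a) is convex. Its objective is linear in $W$ and $(\tau+1/\eta)$-strongly convex in $\lambda$. Comparing the minimizer with the pairs $(W,\lambda^\star)$ above gives
$$W_t(\rho)+\tfrac\tau2\lambda_{t+1}^2+\tfrac{1+\eta\tau}{2\eta}(\lambda_{t+1}-\lambda^\star)^2\le L_\tau(\pi^\star,\lambda^\star)+\epsilon_{\rm approx}+\tfrac1{2\eta}(\lambda_t-\lambda^\star)^2.$$
The saddle point property gives $L_\tau(\pi^\star,\lambda^\star)\le V^{\pi^\star}_{\lambda_{t+1}}(\rho)+\frac\tau2\lambda_{t+1}^2$. Write $Q_t:=Q_{W_t,\lambda_{t+1}}$. By Lemma 1(c) and the constraint in (6a),
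$$V^{\pi^\star}_{\lambda_{t+1}}(\rho)-W_t(\rho)=H\,\mathbb E_{d^\star}\big[Q_t(s,\pi^\star(s))-W_t(s)\big]\le H\,\mathbb E_{d^\star}\big[Q_t(s,\pi^\star(s))-Q_t(s,\pi_t(s))\big].$$
Combining these three bounds, we obtain
$$\frac{(1+\eta\tau)(\lambda_{t+1}-\lambda^\star)^2-(\lambda_t-\lambda^\star)^2}{2\eta}\le\epsilon_{\rm approx}+H\,\mathbb E_{d^\star}\big[Q_t(s,\pi^\star(s))-Q_t(s,\pi_t(s))\big].\tag{21}$$

*The primal step.* The function $Q_t(s,\cdot)$ is $\tau$-strongly concave. By Assumption 1 and (5), it is Lipschitz with constant $\ell(s):=C(1+\|s\|)$. Omitting the argument $s$, optimality in (6b) gives
$$
\begin{aligned}
Q_t(\pi^\star)-\tfrac1{2\eta}\|\pi^\star-\pi_t\|^2+\tfrac{1+\eta\tau}{2\eta}\|\pi^\star-\pi_{t+1}\|^2
&\le Q_t(\pi_{t+1})-\tfrac1{2\eta}\|\pi_{t+1}-\pi_t\|^2\\
&\le Q_t(\pi_t)+\tfrac\eta2\ell^2.
\end{aligned}
$$
Insert this into (21), and let $C_0$ bound $\frac H2\mathbb E_{d^\star}\ell(s)^2$ uniformly over policies and $\sigma\le1$. Then
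$$(1+\eta\tau)\,\Phi_{t+1}\le\Phi_t+\eta\,(C_0\eta+\epsilon_{\rm approx}).$$
Summing the geometric series proves Theorem 4.

*Near-optimality.* With the parameters of Corollary 2, Theorem 4 gives $\Phi_t\le C\sigma^2\epsilon^2$. For $f\in\{r,g\}$, Lemma 1(a,b) shows that the action-value function of $f$ under $\pi_t$ is Lipschitz in the action with constant $C(1+\|s\|^2)/\sigma$. The performance difference identity and the Cauchy–Schwarz inequality then give
$$|V_f(\pi_t)-V_f(\pi^\star)|\le C\sqrt{\Phi_t}/\sigma=O(\epsilon).\tag{22}$$

Let $P_{\mathcal U}\ge P^\star$ be the optimal value of (1) over the set $\mathcal U$ of adapted controls. Applying Lemma 1(f) to feasible controls gives
$$P_{\mathcal U}-C\tau\le V_r(\pi^\star)+\lambda V_g(\pi^\star)\quad\text{for all }\lambda\in\Lambda.$$
Taking $\lambda=0$ gives $V_r(\pi^\star)\ge P^\star-C\tau$. The multiplier $\lambda^\circ$ satisfies $V_r(\pi^\star)+\lambda^\circ V_g(\pi^\star)\le P_{\mathcal U}$, so taking $\lambda=\lambda^\circ+1$ gives $V_g(\pi^\star)\ge-C\tau$. Since $\tau=\epsilon$, these two bounds and (22) prove Corollary 2. ∎
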